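# Data-driven Event-triggered Consensus under Pointwise Noise Bounds: A Barrier for Quadratic Noise Models and Sharp Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust data-driven designs for multi-agent systems (MASs) usually replace a pointwise Euclidean bound on the process noise by a quadratic matrix inequality (QMI), and then optimize multipliers. This article shows that the replacement puts a limit on what can be learned. Take any data set and any concave QMI that holds for all admissible noise. The QMI accepts every perturbation of the true model that annihilates one left and one right vector and changes each one-step prediction by at most one ninth of the noise bound. If an agent has at least three states and its noise-free motion per step stays below this level, the QMI accepts an unstabilizable model, whatever the number $\rho$ of samples. A QMI for the stacked noise bound does so in every sufficiently large network with bounded motion per step.

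The data themselves contain more information. For uniform noise and bounded, well-spread regressors, the exact consistent set of an agent with $n$ states and $m$ inputs has normalized Frobenius radius of order $\sqrt n(n+m)/\rho$ for large $\rho$, with matching upper and lower bounds. A local convex design then certifies event-triggered leader-following consensus, with the leader regulated to the origin. For non-Schur agents of fixed dimension and robustness margin under strong uniform noise, its sample size is optimal up to a constant factor: linear in the noise-to-input ratio and logarithmic in the number of agents.

## I. Introduction

Event-triggered consensus protocols let agents agree while communicating only when a local test requires it. Their design normally needs a model of every agent. Wang, Sun, Wang and Chen [1] removed this requirement for heterogeneous MASs by combining a dynamic trigger in the style of [2] with a description of all models consistent with noisy offline data. They left open how the attainable performance depends on the noise in the data, and how to design without global information.

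Their treatment of noise is the standard one. Each noise sample lies in a known ball, and this information is relaxed to a QMI, for which the matrix S-lemma gives exact design conditions [3]. With the simplest QMI, an energy bound, the set of consistent models need not shrink as data accumulate [4]. The usual remedy is one free multiplier per sample, or a still richer multiplier class [4], [5], and [1, Remark 1] adopts it. Intersecting over all these multipliers recovers the exact consistent set, so one might expect the design to approach its model-based counterpart. More recently, Huang, Camlibel and van Waarde [6] improved on the energy bound with a scalar quadratic inequality in the vectorized noise. These works compare particular relaxations. To our knowledge, the limits of the best relaxation of each kind have not been determined.

The exact consistent set is the subject of set-membership estimation. It shrinks to the true model when the noise approaches its bound [7]. Finite-sample bounds for dynamical systems were obtained in [8], [9], and the rate $1/\rho$ was shown to be optimal in [10]. As far as we know, the existing upper and lower bounds do not match in the dimensions.

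The contributions of this article are the following.

- **c1)** We prove that a concave QMI valid for all admissible noise can resolve only one left and one right direction of the model below a fixed error level (Theorem 1). This holds for all data and all multipliers. Under uniform noise, the model of [6] cannot converge faster than $\rho^{-1/2}$ (Theorem 2). At low signal-to-noise ratio, and in large networks with a stacked noise bound, these limits rule out certification by any controller (Theorem 3).
- **c2)** For uniform noise and bounded, well-spread regressors, we determine the Frobenius radius of the exact set for large $\rho$, up to a factor independent of $\rho$, $n$ and $m$ (Theorem 4).
- **c3)** We obtain a local event-triggered design that is not subject to these limits. For non-Schur agents of fixed dimension and margin under strong uniform noise, no sound method needs fewer samples, apart from a constant factor (Theorem 5).

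Section II sets up the problem, Section III contains the theorems and their proofs, Section IV works out an example, and Section V concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Further, ${\rm Sym}\{P\}=P+P^\top$, $\|y\|_R^2=y^\top Ry$, and $\mathbf 1[\cdot]$ is an indicator. The vectors $e_j$ form the standard basis.

## II. Problem Formulation

### A. Description of MASs

A leader, indexed by $0$, and $N\ge1$ followers obey
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m. \tag{1}$$
The matrices $\Theta_i^\star=[A_i\ B_i]\in\mathbb R^{n\times d}$, where $d=n+m$, are unknown and may differ between agents. The communication graph contains a given spanning tree rooted at the leader, and ${\rm pa}(i)$ is the parent of follower $i$.

As in [1], we require the errors $x_i-x_0$ and the leader state $x_0$ to tend to zero from every initial condition. *Consensus* refers to this objective throughout. It is equivalent to $x_i(t)\to0$ for all $i$.

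### B. Data-driven representations

We omit the agent index when only one agent is involved. Each agent records $\rho$ samples
$$y(T)=\Theta^\star z(T)+w(T),\qquad z(T)=\begin{bmatrix}x(T)\\u(T)\end{bmatrix},\qquad T=0,\dots,\rho-1,$$
where $y(T)$ is the successor state. The samples may come from one trajectory or from several. They form the columns of $Y$, $Z$ and $W^\star$.

**Assumption 1** (*Noise bound*). There is a known $\bar w>0$ with $\|w(T)\|\le\bar w$ for all $T$.

This assumption is always in force. Call $W\in\mathbb R^{n\times\rho}$ *admissible* if all its columns have norm at most $\bar w$. The exact consistent set is the convex set
$$\Sigma=\{\Theta:\ Y-\Theta Z\text{ is admissible}\}.$$

**Definition 1** (*Valid noise models*). A *valid QMI* is a symmetric matrix function
$$F(W)=Q+{\rm Sym}\{SW^\top\}-WRW^\top,\qquad R\succeq0,$$
with $F(W)\succeq0$ for every admissible $W$. A *valid scalar inequality* is a concave polynomial $f$ of degree at most two in the entries of $W$, with $f(W)\ge0$ for every admissible $W$. They define
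$$\Sigma(F)=\{\Theta:F(Y-\Theta Z)\succeq0\},\qquad \Sigma(f)=\{\Theta:f(Y-\Theta Z)\ge0\}.$$
Both may be chosen after seeing the data.

**Remark 1.** Every noise model of the form [1, Assumption 1] that covers the pointwise bound is a valid QMI. The per-sample multipliers give
$$F(W)=\sum_Tq_T\big(\bar w^2I-W_TW_T^\top\big),\qquad q_T\ge0, \tag{2}$$
where $W_T$ is column $T$ of $W$. Valid QMIs form a convex cone. An S-procedure that adds up any number of them therefore certifies its conclusion on all of $\Sigma(F)$ for one valid $F$. The generalized Frobenius models of [6] that cover the pointwise bound are valid scalar inequalities.

For the statistical results, let $(\mathcal H_T)$ be a filtration such that $z(T)$ is $\mathcal H_T$-measurable and $w(T)$ is $\mathcal H_{T+1}$-measurable. The noise is *uniform* if, given $\mathcal H_T$, it is uniformly distributed on the ball of radius $\bar w$.

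**Assumption 2** (*Random experiment*). There are $c_w,c_z\in(0,1]$, $\kappa\ge1$, $\underline w\in(0,\bar w]$ and $\Gamma\succ0$ such that:

(a) given $\mathcal H_T$, the law of $w(T)$ is at least $c_w$ times the uniform law on the ball of radius $\underline w$;

(b) $\mathbb P\big(|v^\top z(T)|\ge\|v\|_\Gamma\,\big|\,\mathcal H_{T-1}\big)\ge c_z$ for all $v$ and all $T\ge1$;

(c) $\|\Gamma^{-1/2}z(T)\|^2\le\kappa^2d$ for all $T$.

**Remark 2.** Condition (b) is a martingale small-ball condition as in [11]. Suppose that the noise is uniform, the inputs are independent and uniform on a ball of radius $\bar u$, any restart state is independent and uniform on the noise ball, and $\|x(T)\|\le\bar x$. Then Assumption 2 holds with $c_w=1$, $\underline w=\bar w$, $c_z=1/24$, and
$$\Gamma=\tfrac12{\rm diag}\Big\{\tfrac{\bar w^2}{n+2}I_n,\ \tfrac{\bar u^2}{m+2}I_m\Big\},\qquad\kappa^2=6\max\{1,\bar x^2/\bar w^2\}.$$
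Indeed, given $\mathcal H_{T-1}$, the variable $v^\top z(T)$ is a constant plus a symmetric variable with variance $2\|v\|_\Gamma^2$ and kurtosis at most $3$. The Paley–Zygmund inequality and symmetry give (b).

### C. Distributed event-triggered control

We use a protocol of the type in [1], on the spanning tree and with sampling period one. Let $\hat x_i$ be the last state broadcast by agent $i$. Put $\zeta_0=\hat x_0$, $\zeta_i=\hat x_i-\hat x_{{\rm pa}(i)}$ for $i>0$, and
$$u_i=K_i\zeta_i,\qquad\varphi_i=\sigma_i\|\zeta_i\|^2_{\Omega_i}-\|x_i-\hat x_i\|^2_{\Omega_i},\qquad\eta_i(t+1)=(1-\lambda_i)\eta_i(t)+\varphi_i(t). \tag{3}$$
All agents broadcast at $t=0$. At each later step, after its parent has decided, agent $i$ evaluates $\varphi_i$ with its held value and broadcasts if $\eta_i+\theta_i\varphi_i<0$. Equation (3) uses the values after this decision.

The parameters satisfy $\sigma_i,\lambda_i,\theta_i>0$, $1-\lambda_i-1/\theta_i\ge0$ and $\eta_i(0)\ge0$. By induction, $\varphi_i\ge-\eta_i/\theta_i$ after each decision and $\eta_i\ge0$.

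For variables $G\succ0$, $\bar\Omega\succ0$ and $K_c$, define
$$\mathcal M=\begin{bmatrix}-G-\bar\Omega&\bar\Omega&0\\\bar\Omega&(\sigma_i-1)\bar\Omega&0\\0&0&-G\end{bmatrix},\qquad\mathcal D=\begin{bmatrix}0\\0\\I\end{bmatrix},\qquad\mathcal F=\begin{bmatrix}G&0&0\\0&K_c&0\end{bmatrix}.$$
The following criterion is a standard cascade argument.

**Lemma 1** (*Model-based consensus*). Suppose that each agent satisfies
$$\mathcal M+{\rm Sym}\{\mathcal D\Theta_i^\star\mathcal F\}\prec0 \tag{4}$$
with its own variables. Then (3), with $K_i=K_cG^{-1}$ and $\Omega_i=G^{-1}\bar\Omega G^{-1}$, achieves consensus. If $(A_i,B_i)$ is stabilizable, (4) is feasible for small $\sigma_i$.

*Proof.* With $P=G^{-1}$, a Schur complement and a congruence show that (4) is equivalent to
$$\|A_ix+B_iK_i\zeta\|_P^2-\|x\|_P^2+\sigma_i\|\zeta\|_{\Omega_i}^2-\|x-\zeta\|_{\Omega_i}^2<0\quad\text{for }(x,\zeta)\ne0. \tag{5}$$
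Set $\hat x_{{\rm pa}(0)}=0$, so that $x_i-\hat x_i=x_i-\zeta_i-\hat x_{{\rm pa}(i)}$ for all $i$. By (5) and Young's inequality, $V_i=\|x_i\|_P^2+\eta_i\ge0$ satisfies
$$V_i(t+1)-V_i(t)\le-c\big(\|x_i\|^2+\|\zeta_i\|^2\big)+c'\|\hat x_{{\rm pa}(i)}\|^2$$
for some $c,c'>0$. If $\hat x_{{\rm pa}(i)}$ is square summable, then so are $x_i$, $\zeta_i$ and $\hat x_i$. Induction along the tree gives consensus.

For the last claim, choose a stabilizing $K_i$ with Lyapunov matrix $P$. For $\sigma_i=0$, the form in (5) is negative definite on the subspace $x=\zeta$. Take $\Omega_i$ to be a large multiple of $I$, and then take $\sigma_i$ small. ∎

### D. Problem statement

A design method receives the data and $\bar w$, and either returns a controller or declines. It is *sound* if every returned controller achieves consensus for every choice of models $\Theta_i\in\Sigma_i$.

**Problem 1.** How many samples does a sound method need in order to return a controller? Can a method based on a valid QMI or a valid scalar inequality attain this number?

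## III. Main Results

Section III-A treats the quadratic noise models, Section III-B the exact set, and Section III-C the design. We first record a consequence of the fact that $p^\top F(W)p$ depends on $W$ only through $W^\top p$. Expand a valid QMI about the true noise:
$$F(W^\star+E)=F_0+{\rm Sym}\{JE^\top\}-ERE^\top,\qquad F_0=F(W^\star)\succeq0,\quad J=S-W^\star R. \tag{6}$$

**Lemma 2.** Let $p$ be a unit vector, and let $h\in\mathbb R^\rho$ satisfy $|h_T|\le\bar w-|p^\top w(T)|$ for all $T$. Then
$$2|p^\top Jh|+\|h\|_R^2\le p^\top F_0p.$$

*Proof.* The matrices $W_\pm=p\,(W^{\star\top}p\pm h)^\top$ are admissible, and $(W_\pm-W^\star)^\top p=\pm h$. By (6),
$$0\le p^\top F(W_\pm)p=p^\top F_0p\pm2p^\top Jh-\|h\|_R^2.\qquad∎$$

### A. Limits of quadratic noise models

Let $\bar z>0$ be a bound on $\max_T\|z(T)\|$.

**Theorem 1** (*Barrier for QMIs*). For every data set and every valid QMI $F$, there are $p\in\mathbb R^n$ and $q\in\mathbb R^d$ such that $\Theta^\star+\Delta\in\Sigma(F)$ whenever
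$$p^\top\Delta=0,\qquad\Delta q=0,\qquad\max_T\|\Delta z(T)\|\le\bar w/9. \tag{7}$$
In particular, for any $k<n$ valid QMIs, the set $\bigcap_j\Sigma(F_j)$ contains $\Theta^\star\pm\Delta$ for some $\Delta$ with $\|\Delta\|=\bar w/(9\bar z)$.

*Proof.* Let $p$ be a unit eigenvector for the smallest eigenvalue of $F_0$, and put $q=ZJ^\top p$. If $n=1$, then (7) forces $\Delta=0$, so assume $n\ge2$.

Fix a unit vector $v\perp p$, and set $c=v^\top F_0v$. We claim that
$$2|v^\top Jh|+\|h\|_R^2\le c\qquad\text{whenever }\max_T|h_T|\le\bar w/9. \tag{8}$$
Let $v_\omega=v\cos\omega+p\sin\omega$, with $\omega$ uniform on $[0,2\pi]$, and let $\Pi$ be the orthogonal projection onto the span of $v$ and $p$. The choice of $p$ gives $v_\omega^\top F_0v_\omega\le c$. For every vector $g$,
$$\mathbb E|v_\omega^\top g|=\tfrac2\pi\|\Pi g\|,\qquad\mathbb E(v_\omega^\top g)^2=\tfrac12\|\Pi g\|^2. \tag{9}$$
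Write $s_T(\omega)=\bar w-|v_\omega^\top w(T)|\ge0$, and let $J_T$ be column $T$ of $J$.

For the linear term in (8), apply Lemma 2 to $v_\omega$ and the vector with entries $s_T(\omega)\,{\rm sign}(v_\omega^\top J_T)$. This gives $2\sum_Ts_T(\omega)|v_\omega^\top J_T|\le c$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[s_T(\omega)|v_\omega^\top J_T|\big]\ge\bar w\big(\tfrac2\pi-\tfrac12\big)\|\Pi J_T\|\ge\bar w\big(\tfrac2\pi-\tfrac12\big)|v^\top J_T|.$$
Hence
$$2|v^\top Jh|\le\frac{c}{9(2/\pi-1/2)}\le0.82\,c.$$

For the quadratic term, (9) gives $\mathbb Es_T\ge(1-2/\pi)\bar w$. Define
$$h^\omega_T=9(1-2/\pi)\,h_T\,s_T(\omega)/\mathbb Es_T.$$
Then $|h_T^\omega|\le s_T(\omega)$, so Lemma 2 gives $\|h^\omega\|_R^2\le c$. Since $\mathbb Eh^\omega=9(1-2/\pi)h$ and $R\succeq0$, Jensen's inequality yields
$$\|h\|_R^2\le\frac{c}{81(1-2/\pi)^2}\le0.10\,c.$$
This proves (8).

Now let $\Delta$ satisfy (7). The residual of $\Theta^\star+\Delta$ is $W^\star-\Delta Z$. Any vector can be written as $\xi=\xi_1p+\xi_2v$ with a unit $v\perp p$. Put $h=-Z^\top\Delta^\top v$. Then $|h_T|\le\bar w/9$ and $p^\top Jh=-(\Delta q)^\top v=0$. By (6) and (8),
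$$\xi^\top F(W^\star-\Delta Z)\xi=\xi_1^2\,p^\top F_0p+\xi_2^2\big(v^\top F_0v+2v^\top Jh-\|h\|_R^2\big)\ge0.$$
Thus $\Theta^\star+\Delta\in\Sigma(F)$.

Finally, for $k<n$ QMIs choose unit vectors $\ell\perp p_1,\dots,p_k$ and $\ell'\perp q_1,\dots,q_k$, and take $\Delta=\bar w\,\ell\ell'^\top/(9\bar z)$. ∎

**Remark 3** (*Sharpness*). The condition $k<n$ cannot be relaxed. Suppose that each vector of a basis of $\mathbb R^d$ occurs as a regressor with each of the noise values $\pm\bar we_j$. Put equal weights in (2) on the samples with noise $\pm\bar we_j$, and zero weights elsewhere. The $(j,j)$ entry of this QMI forces $e_j^\top\Delta=0$, so $n$ such QMIs identify the model. The level $\bar w/9$ is optimal up to a universal factor, since the QMI of a single sample already implies $\|\Delta z(T)\|\le2\bar w$.

Theorem 1 does not apply to scalar inequalities, but they have a limit of their own. Let $s=1-\max_T\|w(T)\|/\bar w$.

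**Theorem 2** (*Square-root barrier*). For every data set and every valid scalar inequality $f$, there is a linear functional $L$ such that $\Theta^\star+\Delta\in\Sigma(f)$ whenever
$$L(\Delta)\ge0,\qquad\max_T\|\Delta z(T)\|\le\sqrt s\,\bar w.$$
In particular, any family of fewer than $nd$ valid scalar inequalities jointly accepts $\Theta^\star\pm\Delta$ for some $\Delta$ with $\|\Delta\|_F=\sqrt s\,\bar w/\bar z$. For uniform noise and $\alpha\in(0,1)$, we have $s\ge\alpha/(n\rho)$ with probability at least $1-\alpha$.

*Proof.* Write
$$f(W^\star-\Delta Z)=f(W^\star)+L(\Delta)-\mathcal Q(\Delta Z),$$
where $\mathcal Q$ is a positive semidefinite quadratic form. If $s=0$, then $\Delta Z=0$ and there is nothing to prove.

Otherwise $\pm\Delta Z/\sqrt s$ are admissible. Averaging the values of $f$ at these two points gives $f(0)\ge\mathcal Q(\Delta Z)/s$. Moreover, $W^\star=(1-s)W'$ for an admissible $W'$, so concavity gives $f(W^\star)\ge sf(0)$. Thus $f(W^\star-\Delta Z)\ge L(\Delta)\ge0$.

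Fewer than $nd$ linear functionals have a common nonzero null vector, which gives the second claim. The third follows from $\mathbb P(\|w(T)\|>(1-\epsilon)\bar w)\le n\epsilon$ and a union bound. ∎

To turn these results into statements about control, suppose that for some real $a$ with $|a|\ge1$ and some constant $\varsigma>0$,
$$\|(A-aI)x(T)+Bu(T)\|\le\varsigma\qquad\text{for all }T. \tag{10}$$
For $a=1$, the number $\varsigma$ bounds the noise-free motion of the state in one step.

**Theorem 3** (*Impossibility of certification*). Assume (10).

(i) If $n\ge2k+1$ and $\varsigma\le\bar w/9$, then for every $\rho$ and any $k$ valid QMIs, $\bigcap_j\Sigma(F_j)$ contains an unstabilizable model.

(ii) If $n\ge2$, the noise is uniform and $\rho\le\alpha\bar w^2/(n\varsigma^2)$, then with probability at least $1-\alpha$, every valid scalar inequality accepts an unstabilizable model.

(iii) Suppose that all agents satisfy (10) with the same $a$ and $\varsigma$. Treat the network as one unstructured system whose stacked noise is bounded by $\sqrt{N+1}\,\bar w$. If
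$$(N+1)n\ge3\qquad\text{and}\qquad N+1\ge243\,\varsigma^2/\bar w^2,$$
then for every $\rho$, every QMI valid for the stacked bound accepts an unstabilizable model.

Whenever the accepted set contains such a model, no controller achieves consensus for all accepted models. This includes nonlinear, adaptive and centralized controllers with any triggering rule.

*Proof.* Put $C=[A-aI\ \ B]$. If $\ell^\top(C+\Delta)=0$ for some $\ell\ne0$, then the model $\Theta^\star+\Delta$ obeys $\ell^\top x(t+1)=a\,\ell^\top x(t)$ for every input. It is therefore unstabilizable, which also gives the final assertion.

(i) Take $p_j,q_j$ from Theorem 1, and choose a unit vector $\ell$ orthogonal to the $2k$ vectors $p_j$ and $Cq_j$. Then $\Delta=-\ell\ell^\top C$ satisfies (7) for every $j$, and $\ell^\top(C+\Delta)=0$.

(ii) With probability at least $1-\alpha$ we have $\varsigma\le\sqrt s\,\bar w$. Choose orthonormal $\ell,\ell'$ and put $\Delta=(\ell'\ell'^\top-\ell\ell^\top)C$. Then $\|\Delta z(T)\|\le\varsigma$, $\ell^\top(C+\Delta)=0$ and $\ell'^\top(C-\Delta)=0$. Both models $\Theta^\star\pm\Delta$ are unstabilizable, and by Theorem 2 at least one is accepted.

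(iii) Apply Theorem 1 to the stacked system, with its corresponding matrix $C$. Choose a unit vector $\ell\perp p,Cq$ supported on three coordinates. Then $\Delta=-\ell\ell^\top C$ satisfies
$$\|\Delta z(T)\|\le\sqrt3\,\varsigma\le\sqrt{N+1}\,\bar w/9,$$
and we conclude as in (i). ∎

**Remark 4.** Up to the change to error coordinates, the set in (iii) is the set $\Sigma_{AB}$ of [1] with identity disturbance matrices. The value $\sqrt{N+1}\,\bar w$ is the smallest stacked bound implied by Assumption 1. That representation thus fails for large networks at any fixed positive noise level and fixed $\varsigma$, even when every agent is stable. Validity is essential in Theorems 1–3. They do not concern QMIs that hold only with high probability, such as those of [12].

### B. Size of the exact consistent set

Define $r(\Sigma)=\sup_{\Theta\in\Sigma}\|(\Theta-\Theta^\star)\Gamma^{1/2}\|_F$, and for $\alpha\in(0,1)$ put
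$$C_0=\frac{3456}{c_wc_z},\qquad\Lambda(\alpha)=nd\ln\frac{180\kappa}{\sqrt{c_z}}+\ln\frac1\alpha.$$

**Theorem 4** (*Sharp radius*). Let Assumption 2 hold.

(i) If $\rho\ge C_0\Lambda(\alpha)$, then with probability at least $1-\alpha$,
$$r(\Sigma)\le6\sqrt n\,(\bar w-\underline w)+\frac{6C_0\,\bar w\,\Lambda(\alpha)}{\sqrt n\,\rho}. \tag{11}$$

(ii) If the noise is uniform and $\rho\ge n^2d^3$, then with probability at least $5/8$,
$$r(\Sigma)\ge\frac{\bar w\sqrt n\,d}{256\,\kappa\,\rho}.$$

For uniform noise and fixed $\kappa$, $c_z$ and $\alpha$, both bounds have order $\bar w\sqrt n\,d/\rho$.

*Proof.* Replacing $z$ by $\Gamma^{-1/2}z$ and $\Theta$ by $\Theta\Gamma^{1/2}$, we may assume $\Gamma=I$. Put $D=nd$.

(i) We use a lattice net with random rounding, an idea taken from [13]. Set
$$b=\frac{c_z}{48},\qquad\epsilon=\frac{\sqrt{c_z}}{20\kappa},\qquad\vartheta=\frac1{\sqrt{8n}},\qquad\bar s=\frac{C_0\Lambda(\alpha)}{n\rho}\le\frac1n.$$
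Let $\mathcal N$ consist of the matrices in $(\epsilon/\sqrt D)\mathbb Z^{n\times d}$ with Frobenius norm in $[1/2,3/2]$. Their lattice cubes lie in a ball of radius $2$, whose volume is at most $2^D(2\pi e/D)^{D/2}$. Hence $|\mathcal N|\le(9/\epsilon)^D$.

Let $\nu_T=w(T)/\|w(T)\|$, or any unit vector if $w(T)=0$. Call sample $T$ *near* if $\|w(T)\|\ge(1-\bar s)\underline w$. Under the uniform law in Assumption 2(a), this event is independent of $\nu_T$ and has probability $\varpi=1-(1-\bar s)^n\ge n\bar s/2$.

Let $\chi_T\in[0,1]$ be the density of $c_w$ times that uniform law with respect to the conditional law of $w(T)$, evaluated at $w(T)$. For $E'\in\mathcal N$ define
$$\xi_T(E')=\chi_T\,\mathbf 1[T\text{ is near}]\,\big(\mathbf 1[-\nu_T^\top E'z(T)\ge\vartheta]-b\big).$$
We first show that, with probability at least $1-\alpha$,
$$\sum_{T\text{ odd}}\xi_T(E')>0\qquad\text{for all }E'\in\mathcal N. \tag{12}$$

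Let $\nu$ be an independent uniform unit vector. The variable $X=\|E'^\top\nu\|^2$ satisfies $\mathbb EX\ge1/(4n)$ and $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge\vartheta^2)\ge1/12$. By Assumption 2(b) and the symmetry of $\nu$,
$$P_T:=\mathbb P\big(-\nu^\top E'z(T)\ge\vartheta\,\big|\,\mathcal H_{T-1}\big)\ge c_z/24=2b.$$
Conditioning first on $\mathcal H_T$ and then on $\mathcal H_{T-1}$ yields
$$\mathbb E[\xi_T|\mathcal H_{T-1}]=c_w\varpi(P_T-b),\qquad\mathbb E[\xi_T^2|\mathcal H_{T-1}]\le c_w\varpi(P_T+b)\le3c_w\varpi(P_T-b).$$
Since $|\xi_T|\le1$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{-\xi_T/6}|\mathcal H_{T-1}]\le e^{-c_w\varpi b/12}.$$
The variable $\xi_{T-2}$ is $\mathcal H_{T-1}$-measurable, so these bounds can be iterated over the odd indices, of which there are at least $\rho/3$. By Markov's inequality, the sum in (12) is nonpositive for a given $E'$ with probability at most
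$$\exp(-\rho c_wc_zn\bar s/3456)=e^{-\Lambda(\alpha)}.$$
A union bound over $\mathcal N$ proves (12).

Let $r$ be the right side of (11), and suppose that $r(\Sigma)>r$. By convexity, $\Theta^\star+rE\in\Sigma$ for some $E$ with $\|E\|_F=1$. For a near sample, the inequality $\nu_T^\top(w(T)-rEz(T))\le\bar w$ implies
$$-\nu_T^\top Ez(T)\le\frac{\bar w-\underline w+\bar s\bar w}{r}=\frac1{6\sqrt n}\le\frac\vartheta2.$$
Round each entry of $E$ to one of its two neighboring lattice values, independently and without bias. The result $E'$ is within Frobenius distance $\epsilon$ of $E$, so it lies in $\mathcal N$.

Each entry of $E'$ has variance at most $\epsilon^2/(4D)$. By Assumption 2(c), $\nu_T^\top E'z(T)$ then has variance at most $\epsilon^2\kappa^2/(4n)$. For a near sample, Chebyshev's inequality bounds the rounding probability of $-\nu_T^\top E'z(T)\ge\vartheta$ by $8\epsilon^2\kappa^2\le b$. Every $\xi_T(E')$ therefore has nonpositive mean over the rounding. This contradicts (12).

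(ii) Scale so that $\bar w=1$. Put $g_T=1-\|w(T)\|^2$ and $a_T=w(T)z(T)^\top$, regarded as a vector in $\mathbb R^D$. Then $\mathbb P(g_T\le x)\le nx$ and $\|a_T\|^2\le\kappa^2d$. Expanding $\|w(T)-\Delta z(T)\|^2$ shows that $\Theta^\star+\Delta\in\Sigma$ if
$$|\langle a_T,\Delta\rangle|\le g_T/4\quad\text{and}\quad\|\Delta z(T)\|^2\le g_T/2\qquad\text{for all }T. \tag{13}$$
Define
$$g_*=\frac D{32n\rho},\qquad\mathcal I=\{T:g_T<g_*\},\qquad\Xi=\sum_{T\notin\mathcal I}\frac{a_Ta_T^\top}{g_T^2},\qquad r_0=\frac D{256\sqrt n\,\kappa\rho}.$$
We have $\mathbb E|\mathcal I|\le D/32$. Also,
$$\mathbb E\max\{g_T,g_*\}^{-2}=\int_{g_*}^\infty2x^{-3}\,\mathbb P(g_T\le x)\,dx\le\frac{2n}{g_*},$$
so $\mathbb E\,{\rm tr}\,\Xi\le64n\kappa^2\rho^2$. Each of the events
$$|\mathcal I|\le D/4,\qquad{\rm tr}\,\Xi\le512n\kappa^2\rho^2,\qquad\min_Tg_T\ge2r_0^2\kappa^2d$$
thus fails with probability at most $1/8$. For the first two this is Markov's inequality. For the third, a union bound gives failure probability at most $n^2d^3/(32768\rho)$. Assume that all three hold.

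At most $D/4$ eigenvalues of $\Xi$ exceed $\lambda_*=2048n\kappa^2\rho^2/D$. Let $\mathcal S$ be the span of the remaining eigenvectors, intersected with the hyperplanes $a_T^\perp$ for $T\in\mathcal I$. Then $\dim\mathcal S\ge D/2$. Consider the polyhedron
$$\{\Delta\in\mathcal S:\ |\langle a_T,\Delta\rangle|\le g_T/4\text{ for }T\notin\mathcal I\}.$$
If it is bounded, it has a vertex $\Delta$ at which at least $D/2$ of these constraints are active. At that vertex,
$$D/32\le\langle\Delta,\Xi\Delta\rangle\le\lambda_*\|\Delta\|_F^2,$$
so $\|\Delta\|_F\ge r_0$. Bounded or not, the polyhedron therefore contains a point of norm exactly $r_0$. This point satisfies the first condition in (13) by construction, and the second by the third event. ∎

**Remark 5.** The first term of (11) shows that a slightly loose noise bound causes only a proportionally small residual error. The barrier in Theorem 1 is proportional to the whole bound $\bar w$, however tight that bound is.

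### C. Data-driven consensus and controller design

The barriers can be avoided by enclosing the exact set of models instead of the set of noise sequences. Two classical tools suffice: parameter intervals [14] and the multiplier for norm-bounded uncertainty [15]. Each agent performs the following steps with its own data.

1. Minimize and maximize each entry of $\Theta$ over $\Sigma_i$. These are $2nd$ second-order cone programs. Decline if one is unbounded.
2. Let $\hat\Theta_i$ be the matrix of midpoints, and let $\delta_i$ be the Frobenius norm of the matrix of half-widths.
3. Find $G$, $\bar\Omega$, $K_c$ and $\tau>0$ with $\Phi_\tau(\hat\Theta_i,\delta_i)\prec0$, where
$$\Phi_\tau(\Theta,\delta)=\mathcal M+{\rm Sym}\{\mathcal D\Theta\mathcal F\}+\tau\delta^2\mathcal D\mathcal D^\top+\tau^{-1}\mathcal F^\top\mathcal F.$$
A Schur complement makes this a linear matrix inequality. Return $K_i$ and $\Omega_i$ as in Lemma 1, or decline if it is infeasible.

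Agent $i$ has *margin* $\mu$ if $\Phi_\tau(\Theta_i^\star,\mu)\prec0$ is feasible. Whenever (4) is feasible, some $\mu>0$ has this property: take $\tau$ large and then $\mu$ small.

**Theorem 5** (*Data-driven consensus and sample size*).

(i) The method above is sound.

(ii) Suppose that every agent has margin $\mu$ and satisfies Assumption 2 with common constants, $\underline w=\bar w$ and $\Gamma\succeq\gamma^2I$. If
$$\rho\ge C_0\,\Lambda\Big(\frac\alpha{N+1}\Big)\max\Big\{1,\ \frac{12\sqrt d\,\bar w}{\gamma\mu}\Big\},$$
then with probability at least $1-\alpha$ no agent declines.

(iii) Suppose that the agents' experiments are independent, the noise is uniform, no $A_i$ is Schur stable, and $\|B_iu_i(T)\|\le\beta$ for a constant $0<\beta\le\bar w/(2\sqrt n)$. Any sound method that returns a controller with probability at least $1/2$ needs
$$\rho\ge\frac{\bar w\,\ln(N+1)}{2\sqrt n\,\beta}.$$

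*Proof.* (i) Every $\Theta\in\Sigma_i$ satisfies $\|\Theta-\hat\Theta_i\|\le\delta_i$. For all $\tau>0$, Young's inequality gives
$$\pm{\rm Sym}\{\mathcal D(\Theta-\hat\Theta_i)\mathcal F\}\preceq\tau\delta_i^2\mathcal D\mathcal D^\top+\tau^{-1}\mathcal F^\top\mathcal F. \tag{14}$$
Thus (4) holds with $\Theta$ in place of $\Theta_i^\star$, and Lemma 1 applies.

(ii) Each half-width is at most $r(\Sigma_i)/\gamma$, so $\delta_i\le\sqrt{nd}\,r(\Sigma_i)/\gamma$. By Theorem 4(i) and a union bound, $\delta_i\le\mu/2$ for all $i$ with probability at least $1-\alpha$. Take variables that witness the margin, and apply (14) with $\Theta=\Theta_i^\star$ and multiplier $2\tau$. This gives
$$\Phi_{2\tau}(\hat\Theta_i,\delta_i)\preceq\Phi_\tau(\Theta_i^\star,2\delta_i)\preceq\Phi_\tau(\Theta_i^\star,\mu)\prec0.$$

(iii) Let $\mathsf v_n$ be the volume of the unit ball in $\mathbb R^n$, and recall that $\mathsf v_{n-1}/\mathsf v_n\le\sqrt n$. A translation of length at most $\beta$ moves a fraction at most
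$$\frac{\beta\,\mathsf v_{n-1}}{\bar w\,\mathsf v_n}\le\epsilon:=\frac{\sqrt n\,\beta}{\bar w}\le\frac12$$
of the noise ball outside itself. The model $[A_i\ 0]$ has residuals $w_i(T)+B_iu_i(T)$. By successive conditioning, it belongs to $\Sigma_i$ with probability at least $(1-\epsilon)^\rho\ge e^{-2\epsilon\rho}$.

This model is unstabilizable, so a sound method must decline if it is consistent for even one agent. By independence, the probability of returning a controller is at most $\exp(-(N+1)e^{-2\epsilon\rho})$. For this to be at least $1/2$, we need $2\epsilon\rho\ge\ln(N+1)$. ∎

**Remark 6** (*Optimality*). In the experiment of Remark 2 with $\bar u\le\bar w$, one can take $\gamma^2=\bar u^2/(2d+4)$ and $\beta=\bar u\max_i\|B_i\|$. Fix $n$, $m$, $\mu$, $\alpha$, and bounds on $\|B_i\|$ and $\bar x/\bar w$. When the hypotheses of both (ii) and (iii) hold, the two sample sizes have the same order,
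$$(\bar w/\bar u)\ln(N+1).$$
Steps 1 and 2 may lose a factor $\sqrt{nd}$ relative to Theorem 4, so we do not claim that the design is optimal in the agent dimensions.

## IV. Example

The following example is evaluated analytically.

**Example 1.** Let $n=m=3$, $A_i=a_iI$ with $a_i\in[1,2]$, and let each $B_i$ be orthogonal. The inputs satisfy $\|u_i(T)\|\le\bar u$, and $\bar w\ge9\bar u$. Then (10) holds with $a=a_i$ and $\varsigma=\bar u$.

With $P=I$, $K_i=-a_iB_i^\top$, $\Omega_i=5I$ and $\sigma_i=1/20$, the form in (5) is at most $-\frac12(\|x\|^2+\|x-\zeta\|^2)$. By compactness, all these agents have a common positive margin.

(*Twelve samples.*) Suppose that each of the six regressors $(e_j,0)$ and $(0,\bar ue_j)$ occurs twice, once with noise $\bar we_1$ and once with noise $-\bar we_1$. The two constraints $\|\bar we_1\pm\Delta z\|\le\bar w$ force $\Delta z=0$. The data identify the agent exactly, so $\delta_i=0$ and the design succeeds. Nevertheless, by Theorem 3(i), every valid QMI for these data accepts an unstabilizable model.

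(*Random samples.*) Use independent copies of the experiment in Remark 2, with a restart at every sample. The table gives the number of samples per agent required to certify consensus with probability greater than $1/2$.

| Method | Samples per agent | Result |
|---|---|---|
| One valid QMI per agent, with any multipliers | No number suffices | Theorem 3(i) |
| One valid scalar inequality per agent | More than $(\bar w/\bar u)^2/6$ | Theorem 3(ii) |
| Any sound method | At least $(\bar w/\bar u)\ln(N+1)/(2\sqrt3)$ | Theorem 5(iii) |
| Section III-C | $O\big((\bar w/\bar u)\ln(N+1)\big)$ | Theorem 5(ii) |

## V. Concluding Remarks

For Euclidean pointwise bounds on process noise of dimension at least two, relaxing the bound to a concave QMI leaves a model error that neither additional data of bounded amplitude nor better multipliers can remove. Under uniform noise and well-spread regressors, the exact consistent set shrinks at the sharp rate $\sqrt n(n+m)/\rho$. Enclosing that set directly gives a local event-triggered design. In the regime of Remark 6, its sample size has the optimal dependence on the noise level and the network size.

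We have not treated measurement noise. It also remains open whether an efficiently computable enclosure can avoid the factor $\sqrt{nd}$ lost in Section III-C.
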